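\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\fro}[1]{\Vert #1\Vert_{\mathrm{F}}}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\newcommand{\euc}[1]{\Vert #1\Vert_{2}}

\begin{document}

\title{Concentration of randomized trace estimators\\ by elimination of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the concentration bound for the
trace estimator in Lindsey's method for entropically regularized semidefinite
programming. The proof covers all sub-Gaussian probe distributions and
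indefinite constraint matrices. It consists of one scalar inequality and an
induction on the dimension, and it uses no decoupling, Gaussian comparison,
diagonalization, or separate treatment of the diagonal. As applications we
recover Lindsey's bound for spectral embedding and the full Hanson-Wright
inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns randomized approximations of the form
\[
\Tr[A_iX]\approx\frac1N\sum_{r=1}^{N}
\bigl[X^{1/2}z^{(r)}\bigr]^{\top}A_i\bigl[X^{1/2}z^{(r)}\bigr],
\qquad i=1,\ldots,m,
\]
where $X$ is positive definite, the $A_i$ are symmetric, and the probes
$z^{(r)}$ have independent sub-Gaussian entries. Lindsey \cite{Lindsey} uses
this variant of Hutchinson's estimator \cite{Hutchinson} to evaluate dual
gradients of entropically regularized semidefinite programs. His main
guarantee \cite[Proposition 1]{Lindsey} says that once
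$N\gtrsim\log(m/\delta)$, with probability at least $1-\delta$ every error is
at most a constant times
\[
\sqrt{\log(m/\delta)\,\Tr[A_iXA_iX]/N}.
\]
Our aim is a simpler proof of this result. The only other proposition of that
paper, on spectral embedding, will follow as a special case.

The proof in \cite{Lindsey} applies a union bound to a lemma of Meyer, Musco,
Musco, and Woodruff \cite{Hutchpp}. That lemma in turn imports the
Hanson-Wright inequality \cite{HansonWright,Wright,RV}. All of the difficulty
therefore lies in bounding the moment generating function of a centered
quadratic form.

Several ways to do this are known. Rudelson and Vershynin \cite{RV} split off
the diagonal, decouple the remainder, and reduce to a Gaussian computation.
An earlier argument of Lata{\l}a, in the appendix of \cite{BartheMilman}, also
rests on decoupling. Bellec \cite{Bellec} avoids Gaussian variables but
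separates the diagonal and decouples twice. The short Gaussian argument of Hsu,
Kakade, and Zhang \cite{HKZ} treats the upper tail of positive semidefinite
forms. Sk\'orski \cite{Skorski} obtains sharp constants when the variance
equals the sub-Gaussian variance proxy, using Gaussian comparison and a
delicate tilting estimate.

The simplest general proof we know of, and the closest to ours, is due to
Ziemann \cite{Ziemann}. He removes the diagonal and replaces the coordinates by
Gaussians one at a time. He then diagonalizes the Gaussian form using rotation
invariance and estimates a product of chi-squared moment generating functions.
A separate scalar lemma handles the diagonal, and the Cauchy-Schwarz inequality
joins the two parts.

Like Ziemann, we condition on all coordinates but one, and we need a scalar
lemma. The other steps disappear, because we integrate the coordinate out
instead of replacing it. What remains is a quadratic form in one variable
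fewer, whose matrix has received a rank-one update. The key observation is that
\emph{the squared Frobenius norm drops by enough to pay for the integration}.
The desired bound can therefore serve as its own induction hypothesis.

The update is an analogue of the Schur complement that arises in Gaussian
integration, and of the backward Riccati recursion in control with exponential
cost \cite{Jacobson}. The scalar lemma adapts the textbook Taylor argument for
sub-Gaussian and sub-exponential variables \cite[Chapter 2]{Vershynin}. We have
not seen the induction elsewhere. The concentration inequalities themselves are
known, and we make no attempt to optimize their constants. No result from the
works above is used in our proofs.

The note is arranged as follows. Section \ref{sec:forms} bounds the moment
generating function of a quadratic form. Section \ref{sec:trace} deduces the
main result by Markov's inequality. Section \ref{sec:applications}, which is not
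needed for the main result, treats spectral embedding and the Hanson-Wright
inequality.

\section{Quadratic forms}\label{sec:forms}

Call a real random variable $\xi$ \emph{normalized} if
\[
\E\xi=0\qquad\text{and}\qquad\E e^{\xi^2}\le2.
\]
Since $1+\xi^2\le e^{\xi^2}$, such a variable satisfies $\E\xi^2\le1$.

\subsection{The case of one variable}

We estimate the quadratic and linear terms in a single variable together.

\begin{prop}\label{prop:scalar}
Let $\xi$ be normalized. For $|a|\le1/4$ and all $b\in\R$,
\[
\E\exp\bigl(a(\xi^2-\E\xi^2)+2b\xi\bigr)\le\exp\bigl(16(a^2+b^2)\bigr).
\]
\end{prop}

\begin{rem}
It matters that $b$ is unrestricted, since below it will be a linear function of
the other coordinates.
\end{rem}

\begin{proof}
Let $W=a(\xi^2-\E\xi^2)+2b\xi$, so that $\E W=0$. By Cauchy-Schwarz and the
first three terms of the exponential series,
\[
W^2\le(a^2+b^2)(\xi^4+1+4\xi^2)\le8(a^2+b^2)\,e^{\xi^2/2}.
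\]
Since $|a|\le1/4$ and $|2b\xi|\le\xi^2/4+4b^2$, we also have
$|W|\le\xi^2/2+1/4+4b^2$. Insert both bounds into Taylor's inequality
$e^W\le1+W+\frac12W^2e^{|W|}$ and use $e^{1/4}<3/2$ to get
\[
\E e^W\le1+6(a^2+b^2)\,e^{4b^2}\,\E e^{\xi^2}
\le e^{4b^2}\bigl(1+12(a^2+b^2)\bigr)\le e^{16(a^2+b^2)}.\qedhere
\]
\end{proof}

\subsection{Elimination}

For a symmetric matrix $B$ and a random vector $x$, write
\[
q_B(x):=x^\top Bx-\E[x^\top Bx].
\]
This expression is linear in $B$.

\begin{prop}\label{prop:mgf}
Let $x\in\R^n$ have independent normalized entries. For every symmetric
$B\in\R^{n\times n}$ with $\fro{B}\le1/48$,
\begin{equation}
\E e^{q_B(x)}\le e^{16\fro{B}^2}.\label{eq:mgf}
\end{equation}
\end{prop}

\begin{proof}
We use induction on $n$. The case $n=1$ is Proposition \ref{prop:scalar} with
$b=0$. For $n>1$, write
\begin{equation}
x=\begin{pmatrix}y\\ \xi\end{pmatrix},\qquad
B=\begin{pmatrix}D&v\\ v^\top&a\end{pmatrix},\qquad
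B':=D+16\,vv^\top,\label{eq:blocks}
\end{equation}
with $\xi$ and $a$ scalars. Then
$q_B(x)=q_D(y)+a(\xi^2-\E\xi^2)+2(v^\top y)\xi$. Condition on $y$ and apply
Proposition \ref{prop:scalar} with $b=v^\top y$:
\begin{equation}
\E\bigl[e^{q_B(x)}\,\big\vert\,y\bigr]
\le e^{q_D(y)+16(v^\top y)^2+16a^2}
\le e^{q_{B'}(y)}\,e^{16(a^2+\euc{v}^2)}.\label{eq:step}
\end{equation}
The second inequality holds because
$(v^\top y)^2=q_{vv^\top}(y)+\E(v^\top y)^2$ and
$\E(v^\top y)^2=\sum_jv_j^2\,\E y_j^2\le\euc{v}^2$.

Both $\fro{D}$ and $\euc{v}$ are at most $1/48$, so
\[
\fro{B'}^2=\fro{D}^2+32\,v^\top Dv+256\euc{v}^4
\le\fro{D}^2+\Bigl(\frac23+\frac19\Bigr)\euc{v}^2
\le\fro{D}^2+\euc{v}^2.
\]
On the other hand, $v$ appears twice in $B$, so that
$\fro{B}^2=\fro{D}^2+2\euc{v}^2+a^2$. Hence
\begin{equation}
\fro{B'}^2+a^2+\euc{v}^2\le\fro{B}^2.\label{eq:drop}
\end{equation}
In particular $\fro{B'}\le1/48$, and the induction hypothesis applies to $B'$.
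Taking expectations in (\ref{eq:step}) and using (\ref{eq:drop}), we conclude
that
\[
\E e^{q_B(x)}\le e^{16(\fro{B'}^2+a^2+\euc{v}^2)}\le e^{16\fro{B}^2}.\qedhere
\]
\end{proof}

\section{Trace estimation}\label{sec:trace}

\subsection{Estimator}\label{sec:estimator}

Let $X\in\R^{n\times n}$ be symmetric positive definite, let $Y=X^{1/2}$, and
let $A_1,\ldots,A_m$ be symmetric. In \cite{Lindsey} the $A_i$ are the
constraint matrices, and $X$ is a matrix exponential or Fermi-Dirac function
determined by the current dual variable. Its particular form plays no role
here. The estimator $\mathbf{a}^{(N)}\in\R^m$ has entries
\[
a_i^{(N)}:=\frac1N\sum_{r=1}^N\bigl[Yz^{(r)}\bigr]^\top A_i\bigl[Yz^{(r)}\bigr].
\]

We assume that all entries of the probes $z^{(1)},\ldots,z^{(N)}\in\R^n$ are
independent, and that each entry $\zeta$ satisfies
\begin{equation}
\E\zeta=0,\qquad\E\zeta^2=1,\qquad\E e^{\zeta^2/K^2}\le2.\label{eq:probe}
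\end{equation}
The entries need not be identically distributed. The last condition is the
usual definition of a sub-Gaussian variable with parameter $K$, and other
conventions change $K$ only by an absolute factor. For example, the tail bound
$\Prob(|\zeta|>u)\le2e^{-u^2/(2s^2)}$ permits $K^2=6s^2$, since then
$\E e^{\zeta^2/K^2}\le1+\int_0^\infty2e^{t-3t}\,\mathrm{d}t=2$.

\subsection{Concentration inequalities}

We now prove the main result, which is \cite[Proposition 1]{Lindsey} with
explicit constants.

\begin{prop}[Main result]\label{prop:main}
In the setting of Section \ref{sec:estimator}, let $\delta\in(0,1/2]$ and
$N\ge\log(m/\delta)$. With probability at least $1-\delta$,
\begin{equation}
\bigl|a_i^{(N)}-\Tr[A_iX]\bigr|
\le144K^2\sqrt{\log\Bigl(\frac m\delta\Bigr)}\,
\sqrt{\frac{\Tr[A_iXA_iX]}{N}}
\qquad\text{for all }i=1,\ldots,m.\label{eq:main}
\end{equation}
If $m=n$ and $A_i=e_ie_i^\top$, then on the same event
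\[
\frac{\euc{\mathbf{a}^{(N)}-\diag[X]}}{\euc{\diag[X]}}
\le144K^2\sqrt{\frac{\log(n/\delta)}{N}}.
\]
\end{prop}

\begin{rem}
The constants in the original statement can thus be taken to be $c=1$ and
$C=144K^2$.
\end{rem}

\begin{proof}
Let $\ell=\log(m/\delta)$. Fix $i$ and put $M=YA_iY$, so that
\[
\Tr[M]=\Tr[A_iX],\qquad\fro{M}^2=\Tr[A_iXA_iX].
\]
If $M=0$, the $i$-th error vanishes. Otherwise define
\[
B:=\frac1{48}\sqrt{\frac\ell N}\,\frac{M}{\fro{M}},\qquad
S:=\sum_{r=1}^Nq_B\bigl(z^{(r)}/K\bigr)
=\frac{\sqrt{\ell N}}{48K^2\fro{M}}\bigl(a_i^{(N)}-\Tr[A_iX]\bigr).
\]
The entries of $z^{(r)}/K$ are normalized, and $\fro{B}\le1/48$ because
$N\ge\ell$. Proposition \ref{prop:mgf} for $\pm B$ and the independence of the
probes give $\E e^{\pm S}\le e^{16N\fro{B}^2}\le e^{\ell}$. By Markov's
inequality,
\[
\Prob(|S|>3\ell)\le2e^{-2\ell}=2(\delta/m)^2\le\delta/m.
\]
The inequality $|S|\le3\ell$ is exactly the $i$-th inequality in
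(\ref{eq:main}), so a union bound proves the first claim. For
$A_i=e_ie_i^\top$ we have $\Tr[A_iXA_iX]=X_{ii}^2$. Squaring (\ref{eq:main}) and
summing over $i$ then proves the second.
\end{proof}

\section{Applications}\label{sec:applications}

We record two consequences, one of the main result and one of its proof.

\subsection{Spectral embedding}

The randomized embedding of \cite{Lindsey} is given by the rows of
$\Psi=\tilde k^{-1/2}\,Y[z^{(1)}\,\cdots\,z^{(\tilde k)}]$. The next statement,
which is \cite[Proposition 3]{Lindsey} with explicit constants, compares its
Gram matrix $G=\Psi\Psi^\top$ with $X$.

\begin{prop}\label{prop:embedding}
Let $X$ and the probes be as in Section \ref{sec:estimator}. Let
$\delta\in(0,1/2]$ and $\tilde k\ge2\log(n/\delta)$. With probability at least
$1-\delta$,
\[
|G_{ij}-X_{ij}|\le204K^2\sqrt{\log\Bigl(\frac n\delta\Bigr)}\,
\sqrt{\frac{X_{ii}X_{jj}}{\tilde k}}\qquad\text{for all }i,j=1,\ldots,n.
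\]
If $\Tr[X]=k$, then on the same event
\[
\frac{\fro{G-X}}{\fro{X}}\le204K^2\sqrt{\log\Bigl(\frac n\delta\Bigr)}\,
\sqrt{\frac{k}{\tilde k}}\;\frac{\sqrt k}{\fro{X}}.
\]
\end{prop}

\begin{proof}
Apply Proposition \ref{prop:main} with $N=\tilde k$ to the $n^2$ matrices
$A^{ij}=\frac12(e_ie_j^\top+e_je_i^\top)$. The estimator of
$\Tr[A^{ij}X]=X_{ij}$ is $G_{ij}$, and positivity of $X$ gives
\[
\Tr[A^{ij}XA^{ij}X]=\tfrac12\bigl(X_{ii}X_{jj}+X_{ij}^2\bigr)\le X_{ii}X_{jj}.
\]
The first claim follows because $\log(n^2/\delta)\le2\log(n/\delta)$ and
$144\sqrt2<204$. For the second, square and sum, using
$\sum_{i,j}X_{ii}X_{jj}=k^2$.
\end{proof}

\subsection{Hanson-Wright inequality}

The main result required only the Frobenius norm. The elimination step also
preserves a bound on the operator norm, and so the same induction yields the
Hanson-Wright inequality in the form of \cite[Theorem 1.1]{RV}.

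\begin{prop}\label{prop:HW}
Let $x\in\R^n$ have independent normalized entries. Then (\ref{eq:mgf}) holds
for every symmetric $B$ with $\op{B}\le1/32$. Consequently, for every nonzero
$M\in\R^{n\times n}$ and every $u>0$,
\[
\Prob\bigl(|x^\top Mx-\E[x^\top Mx]|>u\bigr)
\le2\exp\left(-\frac1{64}\min\left\{\frac{u^2}{\fro{M}^2},\frac{u}{\op{M}}\right\}\right).
\]
\end{prop}

\begin{rem}
For centered entries with sub-Gaussian parameter $K$, apply the proposition to
$x/K$. The two denominators become $K^4\fro{M}^2$ and $K^2\op{M}$.
\end{rem}

\begin{proof}
Keep the notation (\ref{eq:blocks}). Since $|a|\le1/32$, the base case and
(\ref{eq:step}) are unchanged. To complete the induction we must check that
$\op{B'}\le1/32$ and that (\ref{eq:drop}) holds.

First, $B'\succeq D\succeq-I/32$. Given $w\in\R^{n-1}$, put $s=16\,v^\top w$.
Using $a\ge-1/32$, and then testing $B\preceq I/32$ on the vector $(w,s)$, we
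find
\[
w^\top B'w=w^\top Dw+2s\,v^\top w-\frac{s^2}{16}
\le\bigl(w^\top Dw+2s\,v^\top w+as^2\bigr)-\frac{s^2}{32}
\le\frac{\euc{w}^2}{32}.
\]
Thus $\op{B'}\le1/32$. It follows that
\[
\fro{B'}^2-\fro{D}^2=\Tr[(B'-D)(B'+D)]=16\,v^\top(B'+D)v\le\euc{v}^2,
\]
which gives (\ref{eq:drop}) as before.

For the tail bound we may assume that $M$ is symmetric, since symmetrization
preserves the quadratic form and increases neither norm. (If the symmetric part
is zero, there is nothing to prove.) Let
$t=\frac1{32}\min\{u/\fro{M}^2,\,1/\op{M}\}$. Then (\ref{eq:mgf}) applies to
$\pm tM$, and Markov's inequality gives
\[
\Prob(|q_M(x)|>u)\le2e^{-tu+16t^2\fro{M}^2}\le2e^{-tu/2}.\qedhere
\]
\end{proof}

\end{document}
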